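\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[numbers]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dn}[1]{\|#1\|_{(\delta)}}

\begin{document}

\title{\textsc{Optimal approximation of smooth functions by deep neural networks with arbitrary Lipschitz activation functions}}
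\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact rate at which deep neural networks with bounded weights approximate smooth functions is known for the ReLU. Results for other activation functions rely on a kink, on local smoothness or on a prescribed shape at infinity. We show that none of these is needed. For every Lipschitz activation function that is not affine, feedforward networks of depth $O(L)$ and width $O(N)$, with bounded weights and no skip connections, approximate $\alpha$-H\"older functions of $d$ variables with uniform error $(L^2N^2\log N)^{-\alpha/d}$. This holds for all $\alpha>0$ whenever $L$ is at most polynomial in $N$, and it is optimal up to a constant factor for each such activation function. A second theorem needs only an assumption on one interval, and admits some nowhere differentiable activation functions. As applications, we obtain convergence rates without logarithmic factors in regression and classification.
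\end{abstract}

\section{Introduction}

A neural network alternates affine maps with a fixed scalar nonlinearity, its activation function. For qualitative approximation the choice of this function hardly matters, since every continuous non-polynomial function gives a universal approximator \citep{leshno}. This paper asks whether the choice matters for the rate of approximation.

For the ReLU the rate is well understood. After the work in \citep{yar17,sh,yar18,lu,shen,siegel}, Nagler \citep{nagler} proved that networks of depth $O(L)$, width $O(N)$ and bounded weights approximate the H\"older ball of order $\alpha$ on $[0,1]^d$ at the exact rate $(L^2N^2\log N)^{-\alpha/d}$.

Less is known for general activation functions. Ohn and Kim \citep[Theorem 4.1]{ok} treated those that are piecewise linear or locally quadratic. The latter means three times continuously differentiable near a point where the first two derivatives do not vanish. They reached accuracy $\epsilon$ with depth, width, number of nonzero parameters and parameter magnitude of respective orders
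\begin{equation}\label{eq:ok}
\log(1/\epsilon),\qquad \epsilon^{-d/\alpha},\qquad \epsilon^{-d/\alpha}\log(1/\epsilon),\qquad \epsilon^{-4(d/\alpha+1)}.
\end{equation}
Constant depth was later obtained under smoothness and tail conditions \citep{gr}. In particular, Liu et al.\ \citep{liu} use depth $7$, width $O(\epsilon^{-d/(2\alpha)})$ and polynomially large weights for $C^\infty$ activation functions that resemble the step function or the ReLU at infinity. Zhang et al.\ \citep{zlz} transfer ReLU rates to activation functions with a kink in some derivative or with a suitable shape at infinity, without control of the weights. Li et al.\ \citep{li} obtain the sharp fixed-depth $L^p$ rate for $\alpha\le1$ with a purpose-built Lipschitz activation function, and ask which other elementary Lipschitz activation functions attain their rates.

We prove that the optimal ReLU rate, including its logarithm, is attained with bounded weights by \emph{every} non-affine Lipschitz activation function, as long as the depth is at most polynomial in the width. In particular, the four orders in (\ref{eq:ok}) can be replaced by
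\begin{equation}\label{eq:new}
1,\qquad \Big(\frac{\epsilon^{-d/\alpha}}{\log(1/\epsilon)}\Big)^{1/2},\qquad \frac{\epsilon^{-d/\alpha}}{\log(1/\epsilon)},\qquad 1.
\end{equation}
If the activation function is Lipschitz and non-affine only on some interval, the last three orders remain valid at depth $O(\log(1/\epsilon))$. This covers the whole class of \citep{ok}. The main new tool is an error correction scheme that lets a narrow network with a rough activation function transmit a real number with high precision.

Sections \ref{sec:dnn} and \ref{sec:act} define the networks and the activation functions. Section \ref{sec:approx} states and discusses the approximation theorems, Section \ref{sec:slt} gives statistical consequences, and Section \ref{sec:con} concludes. The appendices contain the proofs.

\subsection*{Notation}

We write $|\cdot|_p$ for the $\ell^p$ norm of a vector, $(x)_+=\max\{x,0\}$ for the ReLU, $\id$ for the identity, and $F^{\circ j}$ for the $j$-th iterate of $F$. The norm $\|F\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

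\section{Deep Neural Networks}\label{sec:dnn}

We use the model of \citep{ok}. A network with activation function $\sigma:\R\to\R$ is a map
\[
\mathsf A_{L+1}\circ\sigma\circ\mathsf A_L\circ\cdots\circ\sigma\circ\mathsf A_1,
\]
where each $\mathsf A_l:\R^{n_{l-1}}\to\R^{n_l}$ is affine and $\sigma$ acts on each coordinate. Its \emph{depth} is $L$ and its \emph{width} is $\max\{n_1,\dots,n_L\}$. Its \emph{sparsity} is the number of nonzero weights and biases, and its \emph{magnitude} is the largest of their absolute values. There are no skip connections and no linear nodes. Only the first layer sees the input, and anything needed later must pass through $\sigma$ in every layer.

Let $\cF_\sigma(L,N,S,B)$ be the set of functions $[0,1]^d\to\R$ computed by networks whose depth, width, sparsity and magnitude are at most $L$, $N$, $S$ and $B$. The sparsity is always $O(LN^2)$.

\section{Classes of Activation Functions}\label{sec:act}

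We use a global and a local condition. Both involve an exponent $\gamma\in(0,1]$, and the main case is $\gamma=1$.

\subsection{Globally Regular Activation Functions}

\begin{Definition}
The class $\cG_\gamma$ consists of the functions $\sigma$ that are not polynomials and satisfy, for some $C,p\ge0$,
\[
|\sigma(x)-\sigma(y)|\le C(1+|x|+|y|)^p|x-y|^\gamma\qquad\text{for all }x,y\in\R.
\]
\end{Definition}

A Lipschitz polynomial is affine, so $\cG_1$ contains every non-affine Lipschitz function. Its members include:
\begin{itemize}
\item every example listed in \citep{ok}, such as the ReLU and its powers, sigmoid, softplus, swish and ELU;
\item oscillating functions such as $\sin x$;
\item the primitive of any bounded, continuous, nowhere differentiable function. It has no kink and no second derivative at any point.
\end{itemize}
The Takagi function $\sum_{k\ge0}2^{-k}\operatorname{dist}(2^kx,\mathbb Z)$ is nowhere differentiable and belongs to $\cG_\gamma$ for every $\gamma<1$.

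\subsection{Locally Regular Activation Functions}

\begin{Definition}\label{def:loc}
The class $\cL_\gamma$ consists of the functions $\sigma$ that are $\gamma$-H\"older continuous and not affine on some bounded open interval $U$.
\end{Definition}

Nothing is assumed outside $U$. We have $\cG_\gamma\subset\cL_\gamma$, and both classes grow as $\gamma$ decreases. Every piecewise linear or locally quadratic function in the sense of \citep{ok} lies in $\cL_1$.

\section{Approximation of Smooth Functions}\label{sec:approx}

\subsection{H\"older Smooth Functions}

For $\alpha,R>0$, let $\cH^{\alpha,R}$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $R$, and whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $R$. Up to a change of radius, this set contains the ball used in \citep{ok}.

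\subsection{Optimal Approximation of H\"older Smooth Functions}

The following is our main theorem.

\begin{Theorem}\label{thm:main}
Let $d\in\mathbb N$, let $\alpha,R,\kappa>0$, and let $\sigma\in\cG_1$. There are constants $L_0,N_0,S_0,B_0$, depending only on $d,\alpha,R,\kappa$ and $\sigma$, with the following property. For all integers $N\ge2$ and $1\le L\le N^\kappa$ and every $f\in\cH^{\alpha,R}$, some $g\in\cF_\sigma(L_0L,N_0N,S_0LN^2,B_0)$ satisfies
\[
\|f-g\|_\infty\le (L^2N^2\log N)^{-\alpha/d}.
\]
\end{Theorem}

Taking $L=1$ gives (\ref{eq:new}). In that case the assumption on $\sigma$ can be weakened further.

\begin{Theorem}\label{thm:local}
For every $d\in\mathbb N$ and $\alpha>0$ there is $\gamma_0=\gamma_0(d,\alpha)<1$ with the following property. Let $\sigma\in\cL_{\gamma_0}$ and $R>0$, and put $S_\epsilon=\epsilon^{-d/\alpha}/\log(1/\epsilon)$. There are constants $L_0,N_0,S_0,B_0$ such that, for every $\epsilon\in(0,1/2]$ and $f\in\cH^{\alpha,R}$, some
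\[
g\in\cF_\sigma\big(L_0\log(1/\epsilon),\,N_0\sqrt{S_\epsilon},\,S_0S_\epsilon,\,B_0\big)
\]
satisfies $\|f-g\|_\infty\le\epsilon$. If $\sigma\in\cG_{\gamma_0}$, then depth $L_0$ suffices.
\end{Theorem}

The usual entropy argument shows that Theorem \ref{thm:main} is sharp for each Lipschitz activation function, even if polynomially large weights are allowed.

\begin{Proposition}\label{prop:lower}
Let $\sigma$ be Lipschitz on $\R$. There is $c>0$ such that, for all $L,S,B\ge1$ and $N\ge2$,
\[
\sup_{f\in\cH^{\alpha,R}}\ \inf_{g\in\cF_\sigma(L,N,S,B)}\|f-g\|_\infty\ge c\,\big(LS\log(NB)\big)^{-\alpha/d}.
\]
\end{Proposition}

Hence a Lipschitz activation function attains the optimal rate if and only if it is not affine. This answers the question of \citep{li} for magnitudes between a large constant and a power of the width, at a fixed depth that may depend on $\sigma$.

For particular activation functions, two earlier results remain stronger in one respect each. The ReLU theorem of \citep{nagler} needs no relation between $L$ and $N$. The depth in \citep{liu} does not depend on $\alpha$, whereas our $L_0$ does. The lower bound for the ReLU in \citep{liu} shows that this dependence is unavoidable in our class.

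The hypotheses on $\sigma$ cannot simply be dropped. First, the logarithmic depth in Theorem \ref{thm:local} is necessary for $\sigma(x)=x^2$. Such a network of depth $L$ is a polynomial of degree at most $2^L$, while some $f\in\cH^{\alpha,R}$ alternates between $\pm2\epsilon$ at $\asymp\epsilon^{-1/\alpha}$ points of a line.

Second, Theorem \ref{thm:main} fails for $\cG_\gamma$ when $\gamma<1$, because of a first-layer bottleneck like the one for Heaviside networks in \citep{kong}. Let $\sigma$ be the Cantor function of the self-similar set with two pieces of ratio $2^{-1/\gamma}$, extended by constants. Cut $[0,1]$ into $n$ equal intervals. By self-similarity, $\sigma(wx+b)$ is non-constant on only $O(n^\gamma)$ of them, uniformly in $w$ and $b$. So a network of width $N$ and any depth is constant on one of them once $n^{1-\gamma}\ge CN$, and its error on a non-constant linear function is at least of order $N^{-1/(1-\gamma)}$.

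We now outline the proofs of the upper bounds. Their core is the following statement.

\begin{Theorem}\label{thm:relu}
Let $\sigma\in\cL_\gamma$ and $\tau>0$. There is $C$ such that, for every $\delta\in(0,1/2]$, some network of depth at most $C\log(1/\delta)$, width at most $C\delta^{-2(1-\gamma)-\tau}$ and magnitude at most $C$ approximates the ReLU on $[-1,1]$ with uniform error $\delta$. If $\sigma\in\cG_\gamma$, then depth $C$ suffices.
\end{Theorem}

The difficulty is already present for the identity. The usual approximation by a difference quotient of $\sigma$, as in \citep{kl}, has no guaranteed rate when $\sigma$ is merely Lipschitz. Random averages of $n$ nodes give an error of about $n^{-1/2}$, but we need an arbitrary power of $1/n$.

We use the fact that these random averages are also accurate in a Lipschitz-type norm. We encode a number as a point on a tightly wound helix, pass that point through the layers with low accuracy, and decode it. Decoding suppresses the transmission error, as in Shannon's use of long curves for analog communication \citep{shannon}. The encoder and decoder are themselves inaccurate, so what arrives is $G(x)$ for a rough function $G$ close to the identity. However, $G$ is \emph{the same function whatever the number of layers traversed}. Signals of different ages can therefore be combined, and $G$ can be inverted by a fixed point iteration. This gives a better approximation of the identity, and the procedure is repeated.

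Replacing each node of an optimal ReLU network by the network of Theorem \ref{thm:relu} would still lose a power of $N$. We therefore emulate only small control circuits, and store the function in layers that use $\sigma$ directly. The stored weights are found by a topological argument, which absorbs the errors of the surrounding circuits exactly. This part builds on known ideas: bit extraction \citep{bmm,bhlm,yar18,shen}, tables arranged in rows and columns \citep{lu,liu}, quantized multilevel expansions \citep{siegel}, and medians over shifted grids \citep{lu,nagler}.

\section{Application to Statistical Learning Theory}\label{sec:slt}

In this section $\sigma$ is Lipschitz on $\R$ and not affine. Let $\cN(\delta,\cF)$ be the covering number of $\cF$ at radius $\delta$ in the supremum norm. The next bound is a standard variant of \citep[Proposition 5.1]{ok} and \citep[Lemma 5]{sh}.

\begin{Proposition}\label{prop:entropy}
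There is $C=C(d,\sigma)$ such that, for $L,S,B\ge1$, $N\ge2$ and $\delta\in(0,1)$,
\[
\log\cN\big(\delta,\cF_\sigma(L,N,S,B)\big)\le CS\big(L\log(NB)+\log(1/\delta)\big).
\]
\end{Proposition}

Fix $\kappa>0$ and sufficiently large constants $L_0,N_0,S_0,B_0$. For $1\le L_n\le N_n^\kappa$, put
\[
\cF_n=\big\{g\in\cF_\sigma(L_0L_n,N_0N_n,S_0L_nN_n^2,B_0):\|g\|_\infty\le R+2\big\}.
\]
For large $S_0$ the sparsity constraint is void. We observe independent copies $(\mathbf X_i,Y_i)$, $i\le n$, of a pair $(\mathbf X,Y)$ with $\mathbf X\in[0,1]^d$.

\subsection{Application to Regression}

Suppose that $Y$ given $\mathbf X$ is normal with mean $f_0(\mathbf X)$ and variance one.

\begin{Theorem}\label{thm:reg}
If $L_n^2N_n^2\log N_n\asymp n^{d/(2\alpha+d)}$, then a least squares estimator $\hat f_n$ over $\cF_n$ satisfies
\[
\sup_{f_0\in\cH^{\alpha,R}}\E\big(\hat f_n(\mathbf X)-f_0(\mathbf X)\big)^2=O\big(n^{-2\alpha/(2\alpha+d)}\big).
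\]
\end{Theorem}

This is the minimax rate \citep{stone}. It removes the factor $\log^3n$ from \citep[Theorem 5.2]{ok}. The ReLU case is in \citep{nagler}.

\subsection{Application to Binary Classification}

Let $Y\in\{-1,1\}$ and $\eta_0(\x)=\mathsf P(Y=1\mid\mathbf X=\x)$. Assume the noise condition $\mathsf P(|\eta_0(\mathbf X)-1/2|\le u)\le Cu^q$ for all $u>0$, where $0\le q<\infty$.

\begin{Theorem}\label{thm:cla}
If $\eta_0\in\cH^{\alpha,R}$ and $L_n^2N_n^2\log N_n\asymp n^{d/(\alpha(q+2)+d)}$, then the sign of an empirical hinge risk minimizer over $\cF_n$ has expected excess misclassification risk
$O\big(n^{-\alpha(q+1)/(\alpha(q+2)+d)}\big)$.
\end{Theorem}

In contrast to \citep[Theorem 5.3]{ok}, there is no logarithmic factor, and the last hidden layer need not use the ReLU.

\section{Conclusions}\label{sec:con}

When the depth is at most polynomial in the width, all non-affine Lipschitz activation functions approximate H\"older balls at the same optimal order, and bounded weights suffice. The activation function affects only the constants, which are large in our construction. We have not determined whether the restriction $L\le N^\kappa$ can be removed for every Lipschitz activation function, nor the best exponent $\gamma_0(d,\alpha)$ in Theorem \ref{thm:local}.

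\appendix

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}

We treat the \emph{global case} $\sigma\in\cG_\gamma$ and the \emph{local case} $\sigma\in\cL_\gamma$ together. In both we fix $U$ as in Definition \ref{def:loc}. In the local case our networks evaluate $\sigma$ only in $U$ when their input lies in the stated domain. Thus all of them are continuous.

In Appendices \ref{app:relu} and \ref{app:main}, ``network'' means a $\sigma$-network of magnitude $O(1)$, unless we say ``ReLU network''. Networks of equal depth can be placed side by side. When two networks are composed, the two affine maps at the junction are merged and nothing else changes. In our compositions each node of the last hidden layer of the inner network feeds a single output coordinate. We supply output biases by constant nodes $\sigma(t_0)\neq0$, $t_0\in U$. The magnitude therefore stays $O(1)$ along a chain of any length.

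\subsection{Approximation with Control of Increments}

For a function $e$ on a cube of dimension at most three, define
\[
\dn e=\|e\|_\infty+\sup_{\x,\y}\frac{|e(\x)-e(\y)|}{|\x-\y|_\infty+\delta}.
\]
For vector-valued maps take the maximum over the coordinates. Directly from the definition,
\[
\dn{uv}\le\dn u\dn v,\qquad \dn{u\circ H}\le\dn u(1+\dn H),\qquad \dn u\le4\|u\|_{C^1}.
\]
Suppose that $H$ and $\hat H$ map into the cube on which $F$ and $\hat F$ are defined. Then
\[
\hat F\circ\hat H-F\circ H=(\hat F-F)\circ\hat H+(\hat H-H)\cdot\int_0^1\nabla F\big(H+s(\hat H-H)\big)\,ds,
\]
and so, with an absolute constant $C$,
\begin{equation}\label{eq:comp}
\dn{\hat F\circ\hat H-F\circ H}\le C\big(1+\dn H+\dn{\hat H}\big)\big(\dn{\hat F-F}+\|F\|_{C^2}\dn{\hat H-H}\big).
\end{equation}
Put $\Delta=\delta^{-2(1-\gamma)}\log(1/\delta)$. The first lemma applies the sampling method of Maurey and Barron \citep{barron} to increments.

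\begin{Lemma}\label{lem:sample}
Let $X\subset[-3,3]$ be a closed interval, $M\ge1$ and $\lambda\in(0,1)$. Let $F(x)=\int\sigma(wx+b)\,d\mu(w,b)$, where $\mu$ is a signed measure of total variation at most $M$. Suppose that for $(w,b)\in\operatorname{supp}\mu$ the function $\sigma(wx+b)$ has supremum norm and $\gamma$-H\"older constant at most $M$ on $X$. In each of the following cases there is $\hat F=\sum_{i\le n}c_i\sigma(w_ix+b_i)$, with $|c_i|\le M/n$ and $(w_i,b_i)\in\operatorname{supp}\mu$, such that $e=\hat F-F$ has $\gamma$-H\"older constant at most $2M^2$ and the stated property.
\begin{enumerate}
\item[(a)] If $Z\subset X$ is finite and $n\ge16M^4\lambda^{-2}\log(2|Z|)$, then $|e(x)|\le\lambda$ and $|e(x)-e(y)|\le\lambda|x-y|^\gamma$ for $x,y\in Z$.
\item[(b)] If $n\ge C(M/\lambda)^5\Delta$, where $C=C(\gamma)$, then $\dn e\le\lambda$.
\end{enumerate}
\end{Lemma}

\begin{proof}
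Draw the $(w_i,b_i)$ independently from $|\mu|/\|\mu\|$, and let $c_i=\pm\|\mu\|/n$ according to the sign of $\mu$. The H\"older bound holds for every outcome. Each $e(x)$ and each $(e(x)-e(y))/|x-y|^\gamma$ is an average of $n$ independent centered variables bounded by $2M^2$. By Hoeffding's inequality its modulus exceeds $\lambda$ with probability at most $2\exp(-n\lambda^2/(8M^4))$. A union bound over at most $|Z|^2$ events gives (a).

For (b), apply (a) with $\lambda'=\lambda\delta^{1-\gamma}/8$ to a grid of mesh $h$, where $M^2h^\gamma=\lambda\delta/16$. Then $2h\le\delta$. Passing to the nearest grid points gives $\|e\|_\infty\le\lambda/4$ and
\[
|e(x)-e(y)|\le\lambda'(|x-y|+\delta)^\gamma+4M^2h^\gamma\le\tfrac\lambda2(|x-y|+\delta).\qedhere
\]
\end{proof}

The next proof uses mollification and finite differences as in \citep{leshno}, and a Fourier representation by a decaying kernel as in \citep{sx}.

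\begin{Lemma}\label{lem:first}
There is $c=c(\sigma,\gamma)$ with the following property. Let $m\le3$, $\Lambda\ge2$, and $\|F\|_{C^6}\le\Lambda$ on $[-4,4]^m$. Then some network $\hat F$ of width $O(\Lambda^c\Delta)$ satisfies $\dn{\hat F-F}\le1/\Lambda$ on $[-3,3]^m$. Its depth does not depend on $F$. It is $2$ in the global case and $O(\log\Lambda)$ in the local case. For a fixed univariate polynomial of degree at most two, depth one suffices.
\end{Lemma}

\begin{proof}
\emph{Step 1: polynomials.} Let $\bar\sigma=\sigma*\psi$, where $\psi$ is a smooth probability density supported in $[-r_0,r_0]$. A pointwise limit of polynomials of degree less than $k$ is again such a polynomial. So, for $k=1,2$, we can choose $r_0$ and $t$ with $[t-2r_0,t+2r_0]\subset U$ and $\bar\sigma^{(k)}(t)\ne0$. In the global case we can arrange $\bar\sigma^{(k)}(t)\neq0$ for any given $k$, with some $t\in\R$. Now
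\begin{equation}\label{eq:diff}
h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\bar\sigma(t+jhx)=x^k\int_{[0,1]^k}\bar\sigma^{(k)}\big(t+hx(s_1+\dots+s_k)\big)\,ds.
\end{equation}
The right side is within $O(h)$ of $\bar\sigma^{(k)}(t)x^k$ in $C^1[-3,3]$. For small $h$ the left side is an integral as in Lemma \ref{lem:sample}, with $M=O(h^{-k})$ and bounded $(w,b)$. Lemma \ref{lem:sample}(b) gives the last assertion. By increasing $n$, we can also make the output weights smaller by any factor, at the cost of the same factor in width.

\emph{Step 2: cosines.} Let $\Omega\ge2$, $|\omega|\le\Omega$ and $\theta\in[0,2\pi]$. We approximate $\cos(\omega x+\theta)$ on $[-1,1]$ within $1/\Omega$ in the norm $\dn\cdot$, using width $\Omega^{O(1)}\Delta$ and a depth independent of $\omega$ and $\theta$.

In the local case let $Q(x)=2x^2-1$. Step 1 gives $\hat Q$ with $\dn{\hat Q-Q}=O(\lambda)$, and after division by $1+O(\lambda)$ it maps $[-1,1]$ into itself. Markov's inequality gives $\|Q^{\circ j}\|_{C^2}\le16^j$ there. By (\ref{eq:comp}) with $F=Q^{\circ j}$ and $H=Q$, and induction, $\dn{\hat Q^{\circ J}-Q^{\circ J}}\le C^J\lambda$. For $J\ge2$ and $|y|\le 2^J$,
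\[
Q^{\circ J}(2^{-J}y)=\cos\big(2^J\arcsin(2^{-J}y)\big).
\]
If $y=\omega x+\theta$ and $2^J\ge C\Omega^3$, this is within $O(\Omega^44^{-J})$ of $\cos(\omega x+\theta)$ in $C^1[-1,1]$. Suitable $J=O(\log\Omega)$ and $\lambda=\Omega^{-O(1)}$ finish this case.

In the global case take an integer $k\ge p+3$ and $t$ with $\bar\sigma^{(k)}(t)\ne0$. Put
\[
\Gamma(y)=\int\bar\sigma^{(k)}(t+wy)\psi(w)\,dw.
\]
Then $\Gamma(0)\ne0$. We have $|\bar\sigma(y)|=O((1+|y|)^{p+1})$. Integrating by parts in $w$, $k$ times for $\Gamma$ and $k+1$ times for $\Gamma'$, gives $|\Gamma(y)|+|\Gamma'(y)|=O((1+|y|)^{-2})$. Hence $z=\int\Gamma(y)e^{-i\xi y}dy$ is nonzero for some $\xi\ne0$, and
\[
\cos(\omega x+\theta)=\int\Gamma(\omega x/\xi-s)\operatorname{Re}\big(z^{-1}e^{i(\xi s+\theta)}\big)\,ds.
\]
Restricting to $|s|\le C\Omega/\lambda$ changes the integral by at most $\lambda$ in $C^1[-2,2]$. Since $\bar\sigma^{(k)}=\sigma*\psi^{(k)}$, the truncated integral is of the form in Lemma \ref{lem:sample}, with $M$, $|w|$ and $|b|$ at most $(\Omega/\lambda)^{O(1)}$. Sample it by part (b).

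The resulting sum has large inner weights and biases. Precompose it with a depth-one approximation of $\id$ from Step 1 that has error $\lambda$ and output weights so small that the merged weights are bounded. Supply the large biases by $(\Omega/\lambda)^{O(1)}$ constant nodes in the first layer. This is a network of depth two. By (\ref{eq:comp}) its error on $[-1,1]$ is $O(\Omega^2\lambda)$, so a small multiple of $\Omega^{-3}$ is a suitable $\lambda$.

\emph{Step 3: general $F$.} Multiply $F$ by a fixed smooth cutoff that equals one on $[-3,3]^m$ and is supported in $(-4,4)^m$, and expand in a Fourier series of period $8$. The coefficient of index $\mathbf k$ is $O(\Lambda(1+|\mathbf k|_1)^{-6})$. The terms with $|\mathbf k|_1>C\Lambda$ therefore contribute at most $1/(2\Lambda)$ in $\dn\cdot$. After splitting large coefficients, the rest is a sum of $O(\Lambda^3)$ terms $a\cos(\omega z(\x)+\theta)$. Here $|a|\le1$, $\omega=O(\Lambda)$, and $z$ is a linear form mapping $[-3,3]^m$ into $[-1,1]$. Apply Step 2 to each term with $\Omega=C\Lambda^4$.
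\end{proof}

\subsection{The Identity and the ReLU}

Fix an integer $k\ge\max\{6,14c/\tau\}$, and put
\[
K=\delta^{-1/k},\qquad\lambda=K^{-7}.
\]
We may assume that $\delta$ is small, so that $K$ is large. Constants may depend on $k$. Let $\ell=1$ in the global case and $\ell=\log(1/\delta)$ in the local case. A hat now denotes the network of Lemma \ref{lem:first} with $\Lambda=K^7$. It has error $\lambda$, depth $O(\ell)$ and width $O(W)$, where $W=\delta^{-2(1-\gamma)-\tau}$.

Call a function on an interval \emph{$\eta$-realizable} if there is $T_0=O(\ell)$ such that, for \emph{every} integer $T\in[T_0,K]$, some network of depth exactly $T$ and width $O(W)$ approximates it with uniform error $O(\eta)$. The interval is $[-1,1]$ unless stated otherwise. For $\delta\le\eta\le K^{-6}$ we have two rules.
\begin{enumerate}
\item[(R1)] A fixed affine combination of $\eta$-realizable functions is $\eta$-realizable.
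\item[(R2)] Let $\dn F=O(1)$, and let $F$ be within $O(\eta)$ of some network of depth $O(\ell)$ and width $O(W)$. If $u$ has $\eta$-realizable coordinates and its values lie in the domain of $F$, at a fixed distance from the boundary, then $F\circ u$ is $\eta$-realizable.
\end{enumerate}
For (R1), place networks of equal depth side by side. For (R2), compose and adjust the depth of the inner network; the error is $O(\eta+\delta)$.

\begin{Lemma}\label{lem:id}
The identity is $\delta$-realizable.
\end{Lemma}

\begin{proof}
Iterating the depth-one approximation of $\id$ at most $K$ times gives error at most $K\lambda$. So $\id$ is $K^{-6}$-realizable. Suppose that it is $\eta$-realizable, where $\eta=K^{-j}$ and $6\le j<k$. By scaling, the same holds on $[-3,3]$. It suffices to show that it is $(\eta/K)$-realizable.

Define an encoder and a decoder by
\[
E(x)=(x,\cos Kx,\sin Kx),\qquad D(z_1,z_2,z_3)=z_1+K^{-1}(z_3\cos Kz_1-z_2\sin Kz_1).
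\]
Their $C^6$ norms are at most $K^7$, and $D\circ E=\id$. Moreover $\dn E=O(K)$ and $\|D\|_{C^2}=O(K)$. By (\ref{eq:comp}), the function $G=\hat D\circ\hat E$ on $[-2,2]$ satisfies
\begin{equation}\label{eq:G}
\dn{G-\id}=O(K^2\lambda)\le1/K.
\end{equation}

We claim that $G$ is $(\eta/K)$-realizable on $[-2,2]$. The derivative $\partial_1D=1-z_3\sin Kz_1-z_2\cos Kz_1$ vanishes at $E(x)$, and $|\partial_2D|,|\partial_3D|\le1/K$. Hence $\nabla D=O(1/K)$ in the cube of radius $K^{-2}$ around $E(x)$. Let $I$ apply an identity network with error $O(\eta)$ to each of three coordinates. Both $\hat E(x)$ and $I(\hat E(x))$ lie in that cube. Writing $\hat D=D+(\hat D-D)$, we obtain
\[
\big|\hat D(I(\hat E(x)))-G(x)\big|\le O(\eta/K)+\lambda\big(O(\eta)+\delta\big)=O(\eta/K).
\]
The depth of $I$ is at our disposal, which proves the claim.

Now define functions on $[-1,1]$ by
\[
q_0=0,\qquad q_{i+1}=q_i+G-G\circ q_i.
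\]
With $e=G-\id$ we have $q_{i+1}(x)-x=e(x)-e(q_i(x))$. By (\ref{eq:G}),
\[
|q_{i+1}(x)-x|\le K^{-1}\big(|q_i(x)-x|+\delta\big).
\]
By induction $|q_i(x)-x|\le K^{-i}+\delta$, and all $q_i$ take values in $[-3/2,3/2]$. By (R1) and (R2), $q_1,\dots,q_k$ are $(\eta/K)$-realizable. Since $\|q_k-\id\|_\infty\le2\delta\le2\eta/K$, so is $\id$.
\end{proof}

\begin{Lemma}\label{lem:relu}
The ReLU is $\delta$-realizable.
\end{Lemma}

\begin{proof}
We first build a sharp step. Fix a smooth odd function $\vartheta$ with $\min\{y,1\}\le\vartheta(y)\le1$ for $y\ge0$. Approximate $\vartheta(Ky)$ by Lemma \ref{lem:first}, and subtract the value at $0$. This gives a network $s$ with $s(0)=0$ and uniform error at most $2\lambda$. It maps $[-2,2]$ into $[-1-2\lambda,1+2\lambda]$. By the intermediate value theorem it has fixed points $y_\pm$ within $2\lambda$ of $\pm1$. The bound on increments gives
\begin{align*}
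s(y)&\ge\min\{Ky,1\}-2\lambda y\ge\tfrac12\min\{Ky,1\}&&(\delta\le y\le2),\\
|s(y)-y_+|&\le\lambda(|y-y_+|+\delta)&&(1/2\le y\le2).
\end{align*}
Starting from $x\in[\delta,1]$, $2k$ iterations therefore reach $[1/2,2]$, and $k$ more reach $y_++O(\delta)$. The negative side is analogous. Thus $b=(s^{\circ3k}-y_-)/(y_+-y_-)$ takes values in $[-1/4,5/4]$. It equals $1+O(\delta)$ on $[\delta,1]$ and $O(\delta)$ on $[-1,-\delta]$. Appending an identity network shows that $b$ is $\delta$-realizable.

Next we multiply $x$ by $b(x)$. Let $H(u,v)=uv$ and
\[
P(u,v)=\hat H(u,v)-\hat H(u,0)-\hat H(0,v)+\hat H(0,0).
\]
Then $\dn P=O(1)$ on $[-3,3]^2$. Pairing the four error terms in the two possible ways gives
\[
|P(u,v)-uv|\le2\lambda\big(\min\{|u|,|v|\}+\delta\big).
\]
Put $v_0=0$ and $v_{i+1}=v_i+P(x-v_i,b)-P(v_i,1-b)$. With exact products the right side would be $xb$. Hence
\[
|v_{i+1}-xb|\le2\lambda\big(\min\{|x-v_i|,|b|\}+\min\{|v_i|,|1-b|\}+2\delta\big).
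\]
Bound the sum of the two minima by $|x-v_i|+|1-b|$ if $x\ge\delta$, by $|b|+|v_i|$ if $x\le-\delta$, and by $2|v_i|+\delta$ if $|x|<\delta$. In all three cases
\[
|v_{i+1}-(x)_+|\le4\lambda|v_i-(x)_+|+O(\delta).
\]
So the arguments of $P$ stay in $[-5/2,5/2]$, and $v_k=(x)_++O(\delta)$. By Lemma \ref{lem:id}, (R1) and (R2), $v_k$ is $\delta$-realizable.
\end{proof}

Theorem \ref{thm:relu} follows from Lemma \ref{lem:relu} on replacing $\delta$ by a small constant multiple of itself.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:local}}\label{app:main}

Throughout, $N$ is larger than a suitable constant. We now put $\ell=1$ in the global case and $\ell=\log N$ in the local case.

\subsection{Simulation of Small ReLU Networks}

\begin{Lemma}\label{lem:sim}
For each integer $A\ge1$ there is $\gamma(A)\in[1/2,1)$, depending only on $A$, such that the following holds when $\gamma\ge\gamma(A)$. Fix $C\geq1$. There is an integer $T=O(\ell)$ with this property. Let $F:[-C,C]^m\to[-C,C]^{m'}$ be a ReLU network of depth at most $A$, magnitude at most $N^A$ and width at most $w$, where $m,m'\le w\le N^A$. Then $F$ is approximated with uniform error $N^{-A}$ by a network of width $O(wN^{1/8})$ and any prescribed depth in $[T,3T]$.
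\end{Lemma}

\begin{proof}
Put $A'=(2A+1)(A+1)$ and $\delta=N^{-A-A'-1}$. If $\tau$ and $1-\gamma$ are small in terms of $A$, the networks of Lemmas \ref{lem:id} and \ref{lem:relu} have width $O(N^{1/16})$.

Using homogeneity, divide the values in layer $l$ of $F$ by $N^{(2A+1)l}$. The new ReLU network computes $F/M$ for some $1\le M\le N^{A'}$. Its absolute row sums and biases are at most $1/N$, so the arguments of all its nodes lie in $[-1/2,1/2]$. Replace each node by the network of Lemma \ref{lem:relu}. This computes $F/M$ with error $O(\delta)$.

Pass each output through $16A'$ stages, each of which multiplies by $M^{1/(16A')}\le N^{1/16}$. A stage is a sum of $\lceil N^{1/16}\rceil$ copies of an identity network on $[-2C,2C]$, with coefficients at most one. The final error is $O(M\delta)\le N^{-A}$. The depth is adjusted in the last stage, which is possible because $K$ is a positive power of $N$.
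\end{proof}

Fix $\kappa$ and an integer $A\ge5\kappa+13$. Assume $\gamma\ge\gamma(A)$, and put $\eta=N^{-A}$. To \emph{simulate} a ReLU network is to apply Lemma \ref{lem:sim}. To \emph{carry} a bounded number is to pass it through its own chain of simulated identities. A number can be carried through any $T'\ge T$ layers with error $O(\eta T'/T)$.

\subsection{Storage of a Boolean Function}

Let $L=2^l\le N^\kappa$, and let $r=2^\nu$ be the power of two in $(\frac1{16}\log_2N,\frac18\log_2N]$. We assume that either $L=1$, or we are in the global case with $\gamma=1$.

\begin{Lemma}\label{lem:table}
Let $h\ge1$ be an integer with $4^h=O(N)$, and let $m=4h+2l+\nu$. For every $\beta:\{0,1\}^m\to\{0,1\}$ there is a network $\hat\beta:[-1/2,3/2]^m\to[-2,2]$ of width $O(4^h+N^{1/2})$ such that
\[
|\hat\beta(\bb)-\beta(\ba)|\le L^2N^2\eta\qquad\text{whenever }\ba\in\{0,1\}^m\text{ and }|\bb-\ba|_\infty\le\eta.
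\]
Its depth is $O(LT)$ and does not depend on $h$ or $\beta$.
\end{Lemma}

\begin{proof}
Split $\bb$ into parts $\bb^1,\dots,\bb^5$ of lengths $h,h,h,l+h,l+\nu$. Split $\ba$ likewise, and write $\ba'=(\ba^1,\dots,\ba^4)$. For a binary word $i$, define the selector
\[
\chi_i(\mathbf z)=(1-2|\mathbf z-i|_1)_+.
\]
We have $\chi_i(i)=1$. At any real vector $\mathbf z$, at most one of the $\chi_i$ is nonzero.

The network has $L$ retrieval blocks followed by $L$ decoding blocks. Both kinds are indexed by $j\in\{0,\dots,L-1\}$, identified with $\{0,1\}^l$. The input is carried alongside, and each block simulates the selectors that it needs. Since $m=O(\log N)$, every computed selector is within $\eta_1=LN\eta$ of its exact value at the original $\bb$. Our choice of $A$ gives $LN\eta_1^{1/4}\le N^{-2}$.

\emph{Step 1: retrieval.} As $\sigma$ is continuous and not affine on $U$, some interval $[t,t+2a]\subset U$ has $\sigma(t+2a)-2\sigma(t+a)+\sigma(t)\ne0$. The gate
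\[
\Pi(y,z)=\frac{\sigma(t+ay+az)-\sigma(t+ay)-\sigma(t+az)+\sigma(t)}{\sigma(t+2a)-2\sigma(t+a)+\sigma(t)}
\]
uses four nodes. It satisfies $\Pi(1,1)=1$ and $\Pi(y,0)=\Pi(0,z)=0$. Near $[0,1]^2$ it is $\frac12$-H\"older and bounded by a constant $C_\Pi$.

A second difference of step $a$ is a linear combination of three second differences of step $a/2$. By repeated halving we find $t'\in[t,t+2a]$ and $a'>0$ such that $[t'-3C_\Pi a',t'+3C_\Pi a']\subset U$ and the function
\[
\phi(w)=\sigma(t'+a'w+a')-\sigma(t'+a'w)
\]
has $\phi(0)\ne\phi(1)$.

Introduce one parameter $w_{\ba'}\in[0,1]$ for each $\ba'$. For $i_1,\dots,i_4\in\{0,1\}^h$, block $j$ applies the following two layers to its simulated selectors:
\begin{gather*}
u_{i_1i_2}=\Pi\big(\chi_{i_1}(\bb^1),\chi_{i_2}(\bb^2)\big),\qquad v_{i_3i_4}=\Pi\big(\chi_{i_3}(\bb^3),\chi_{(j,i_4)}(\bb^4)\big),\\
V_j=\sum_{i_3,i_4}\big[\sigma(z_{i_3i_4}+a'v_{i_3i_4})-\sigma(z_{i_3i_4})\big],\qquad z_{i_3i_4}=t'+a'\sum_{i_1,i_2}w_{(i_1,i_2,i_3,j,i_4)}u_{i_1i_2}.
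\end{gather*}
It adds $V_j$ to a carried running sum. The block has depth $T+2$, magnitude $O(1)$ and width $O(4^h+(2^h+m)N^{1/8})=O(4^h+N^{1/2})$.

Consider any input. In each block all but one of the $u$'s are $O(\eta_1^{1/2})$, so the arguments of $\sigma$ in these two layers lie in $U$. Over all blocks together, all but one of the $v$'s are $O(\eta_1^{1/2})$. The corresponding brackets contribute $O(LN\eta_1^{1/4})=O(N^{-2})$ in total. So the running sum is bounded by $2\sup_U|\sigma|+1$, and it can indeed be carried. If $|\bb-\ba|_\infty\le\eta$, the remaining $u$ and $v$ are the ones selected by $\ba'$ and equal $1+O(\eta_1^{1/2})$. The final sum is then
\begin{equation}\label{eq:V}
V=\phi(w_{\ba'})+O(N^{-2}),
\end{equation}
uniformly in the parameters. Put $y_0=-1+3(V-\phi(0))/(\phi(1)-\phi(0))$.

At the exact input $\bb=\ba$, the number $y_0$ depends only on $\ba'$ and, continuously, on the parameter vector $\mathbf w$. Call it $y_{\ba'}(\mathbf w)$. By (\ref{eq:V}), it is negative on the face $w_{\ba'}=0$ and greater than one on the face $w_{\ba'}=1$. The Poincar\'e--Miranda theorem says that a continuous map $[0,1]^n\to\R^n$ has a zero if, for each $i$, its $i$-th coordinate is nonpositive on the face $x_i=0$ and nonnegative on the face $x_i=1$. Hence, for any targets $y^*_{\ba'}\in[0,1]$, some $\mathbf w$ satisfies
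\begin{equation}\label{eq:exact}
y_{\ba'}(\mathbf w)=y^*_{\ba'}\qquad\text{exactly, for all }\ba'.
\end{equation}

\emph{Step 2: decoding.} Take closed intervals $I_s\subset[0,1]$, $s\in\{0,1\}^r$, whose lengths and gaps are $2^{-r-1}$. Index the coordinates of $s$ by $i\in\{0,1\}^\nu$. Choose continuous piecewise linear functions $\Phi:\R\to[-1,2]$ and $\Psi_i:\R\to[0,1]$, with break points at the endpoints of these intervals, as follows. The function $\Phi$ equals $-1$ at each left endpoint and $2$ at each right endpoint, and $\Psi_i=s_i$ on $I_s$.

Let $\tilde\Phi$ be a fixed simulation of $\Phi$. Decoding block $j$ computes $y_{j+1}=\tilde\Phi(y_j)$. In a separate subnetwork it simulates
\[
\sum_i\big(\Psi_i(y_j)+\chi_{(j,i)}(\bb^5)-1\big)_+
\]
and adds the result to a new carried sum, whose final value is the output. These blocks have width $O(N^{1/4})$. Each summand lies between $0$ and its selector, so this sum stays in $[-2,2]$ for every input. If $|\bb-\ba|_\infty\le\eta$ and $\ba^5=(j,i)$, the output is
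\begin{equation}\label{eq:out}
\Psi_i(y_j)+O(Lr\eta_1).
\end{equation}

Fix $\ba'$, and let $s(j)=(\beta(\ba',j,i))_i$. By continuity, $\tilde\Phi(I_s)\supset[0,1]$ for every $s$. Start from the midpoint of $I_{s(L-1)}$ and take successive preimages. This gives $y^*_{\ba'}$ with $\tilde\Phi^{\circ j}(y^*_{\ba'})\in I_{s(j)}$ for all $j$. Choose $\mathbf w$ by (\ref{eq:exact}). By (\ref{eq:out}), the output at each exact input $\ba$ is $\beta(\ba)+O(Lr\eta_1)$.

If $L=1$, then $y^*_{\ba'}$ is the midpoint of $I_{s(0)}$. For $|\bb-\ba|_\infty\le\eta$, (\ref{eq:V}) gives $y_0=y^*_{\ba'}+O(N^{-2})\in I_{s(0)}$. This proves the lemma for $L=1$.

\emph{Step 3: restoring the input when $L>1$.} Now $\sigma\in\cG_1$. Each block has bounded depth, bounded magnitude, bounded inputs and width $O(N)$. So all arguments of $\sigma$ are $N^{O(1)}$, and $\sigma$ has Lipschitz constant $N^{O(1)}$ on that range. The network built so far therefore has Lipschitz constant at most $N^{C_1L}$ on $[-1/2,3/2]^m$, with $C_1$ independent of $h$ and $\beta$. It suffices to precede it by a network that moves $\bb$ to within $\zeta=\eta N^{-C_1L}$ of $\ba$. For this we use the restoring map $Q(y)=3y^2-2y^3$ of von Neumann \citep{vn}. It sends $X=[-1/2,3/2]$ into $[0,1]$, and $|Q(y)-b|\le5|y-b|^2$ for $b\in\{0,1\}$ and $|y-b|\le1$.

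Let $\lambda=N^{-1/100}$. By (\ref{eq:diff}), $Q$ is within $\lambda$ in $C^1(X)$ of an integral as in Lemma \ref{lem:sample}, with $M=O(\lambda^{-3})$ and a measure of bounded support. Put $\rho=\lambda/M^2$. Let $Z$ consist of a grid of mesh $\rho$, the two points $b\in\{0,1\}$, and the points $b\pm\frac12(1+\rho)^{-n}$. Here $n$ runs from $0$ until $(1+\rho)^{-n}\le\rho\zeta$. Then $|Z|=N^{O(1)}$, because $L\le N^\kappa$.

Lemma \ref{lem:sample}(a) gives a depth-one network $\pi$ of width $O(\lambda^{-14}\log N)=O(N^{1/4})$. Every $y$ with $|y-b|\le1/2$ is within $\rho(|y-b|+\zeta)$ of $Z$, and the sampling error is $2M^2$-Lipschitz. So $e=\pi-Q$ satisfies $\|e\|_\infty=O(\lambda)$ and, for such $y$,
\[
|e(y)-e(b)|=O\big(\lambda(|y-b|+\zeta)\big).
\]
Replace $\pi$ by $(\pi-\pi(0))/(\pi(1)-\pi(0))$. Then $\pi(X)\subset X$, and
\[
|\pi(y)-b|\le\lambda^{1/2}(|y-b|+\zeta)\qquad\text{for }|y-b|\le\lambda.
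\]
Applying $O(L)$ iterations of $\pi$ to each coordinate gives the required network, of width $O(mN^{1/4})$.
\end{proof}

\subsection{Construction of the Approximating Network}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:local}]
Keep the assumptions on $L$ and $r$. Let $J$ be the least integer with $2^{Jd}\ge L^2N^2r$, so that $J=O(\log N)$. We construct a network of depth $O(L\ell)$ and width $O(N)$ with error $O(2^{-J\alpha})$.

\emph{Step 1: shifted grids.} For $s=0,\dots,2d$, put
\[
\y=\frac\x2+\frac{s\,2^{-J}}{2d+1}(1,\dots,1)\in[0,1)^d.
\]
Call $s$ \emph{good} for $\x$ if every coordinate of $\y$ is at distance at least $\zeta_0=2^{-J}/(6d+3)$ from $2^{-J}\mathbb Z$. Each coordinate excludes at most one $s$, so at least $d+1$ shifts are good. Suppose that we have one approximation of $f$ for each shift, accurate where that shift is good. Then their median is accurate everywhere.

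\emph{Step 2: a multilevel expansion.} Fix $s$, and regard $f$ as a function of $\y$ on a cube $\mathcal Y$. For each half-open dyadic cube $I$ of side $2^{-j}$ that meets $\mathcal Y$, let $P_I$ be the Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a point of $I\cap\mathcal Y$. Let $I'$ be the parent of $I$, with $P_{I'}=0$ if $j=0$. By Taylor's theorem, $\partial^\m(P_I-P_{I'})=O(2^{-j(\alpha-|\m|_1)})$ at the chosen point of $I$.

Let $\bu_j$ be the fractional part of $2^j\y$. It follows that on $I$,
\[
P_I-P_{I'}=\sum_{|\m|_1<\alpha}c_{I,\m}\bu_j^\m,\qquad|c_{I,\m}|\le C_22^{-j\alpha}.
\]
Write $c_{I,\m}=C_22^{-j\alpha}\sum_{i\ge1}2^{-i}(2\beta_{j,\m,i}(I)-1)$ with bits $\beta_{j,\m,i}(I)\in\{0,1\}$. For cubes that miss $\mathcal Y$ set these bits to zero. Truncating at $i\le n_j=\lceil\alpha+1\rceil(J-j+1)$ changes a coefficient by $O(2^{-J\alpha}2^{-(J-j)})$. Let $I_j(\y)$ be the cube of level $j$ containing $\y$. Telescoping gives
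\begin{equation}\label{eq:exp}
f(\x)=C_2\sum_{j=0}^J\sum_{|\m|_1<\alpha}\sum_{i=1}^{n_j}2^{-j\alpha-i}\big(2\beta_{j,\m,i}(I_j(\y))-1\big)\bu_j^\m+O(2^{-J\alpha}).
\end{equation}
Each $\beta_{j,\m,i}$ is a Boolean function of $jd$ binary digits of $\y$. As a polynomial in the bits $\beta_{j,\m,i}$ and the $\bu_j$, the sum has bounded degree and a bounded sum of absolute coefficients. On the cube where all variables lie in $[-2,2]$ it is therefore bounded, and $O(1)$-Lipschitz for $|\cdot|_\infty$.

\emph{Step 3: two small ReLU networks.} The first computes, for each good shift, the first $J$ binary digits of each coordinate $y$ of $\y$, together with all the $\bu_j$. The fractional part of $2^jy$ is affine in $y$ and its first $j$ digits. The next $\min\{r,J-j\}$ digits are step functions of this fractional part, with at most $2^r$ common jump points. Replace the jumps by linear ramps of length $\zeta_0$. One layer then gives these digits, exactly so for good shifts. We use $\lceil J/r\rceil=O(1)$ such layers, and clip all outputs to $[0,1]$. The width is $O(N^{1/8})$.

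The second evaluates the $2d+1$ sums in (\ref{eq:exp}) with error $O(2^{-J\alpha})$, for all values of the variables in $[-2,2]$, and takes their median. The median is a fixed ReLU network. Products are obtained as in \citep{yar17,lu}, and we recall how. Let $n=\lceil N^{1/8}\rceil$ and $H(y)=y(1-y)$. Let $H_n$ be the piecewise linear interpolant of $H$ at the points $i/n$, and let $Z_n$ be the zigzag that maps each $[i/n,(i+1)/n]$ linearly onto $[0,1]$. Then $H=H_n+n^{-2}H\circ Z_n$ on $[0,1]$. Iterating $k$ times gives squares with error $n^{-2k}$, depth $k$ and width $O(n)$. Scaling and polarization give products of bounded numbers. So the second network has bounded depth and width $O(J^2N^{1/8})$.

For large $N$, the depths of these two ReLU networks are at most $A$, and their magnitudes at most $N^A$, for some $A$ depending only on $d$, $\alpha$ and $\kappa$. Enlarge $A$ so that also $A\ge5\kappa+13$ and $L^2N^2\eta\le2^{-J\alpha}$.

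\emph{Step 4: assembly.} Simulate the first ReLU network. Feed its digits into one network from Lemma \ref{lem:table} for each shift and each $\beta_{j,\m,i}$, and carry the $\bu_j$ alongside. Then simulate the second ReLU network.

For every $\x$, each part receives inputs in its domain. For a good shift, the variables of (\ref{eq:exp}) arrive with error $O(2^{-J\alpha})$. By Steps 1 and 2 the total error is $O(2^{-J\alpha})=O((L^2N^2\log N)^{-\alpha/d})$.

At level $j$ we use the least $h\ge1$ with $4h+2l+\nu\ge jd$, and pad the input with zeros. Since $2^{2l+\nu}=L^2r$, we have $4^h=O(1+N2^{-(J-j)d/2})$. The storage networks thus have total width
\[
O\Big(\sum_{j=0}^J(J-j+1)\big(N2^{-(J-j)d/2}+N^{1/2}\big)\Big)=O(N).
\]
The other parts have width $O(J^2N^{1/4})$. The depth is $O(L\ell)$ and the magnitude is $O(1)$.

It remains to count nonzero parameters. In the global case the bound $O(LN^2)$ follows from the depth and width. In the local case, where $L=1$, the storage networks run in parallel and have the same structure in depth. Only the two layers that compute the gates $\Pi$ and the sums $V_0$ can have width of order $N$. Since $2^h=O(N^{1/2})$, every other layer has width $O(J^2N^{5/8})$. The sparsity is therefore $O(N^2+\ell J^2N^{13/8})=O(N^2)$.

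For Theorem \ref{thm:main}, round $L$ down to a power of two and replace $N$ by a large constant multiple of itself. This covers small $N$ and absorbs the constant in the error. For Theorem \ref{thm:local}, take $L=\kappa=1$, $\gamma_0=\gamma(A)$ and $N=\lceil C\sqrt{S_\epsilon}\,\rceil$ with $C$ large. Then $\log N\asymp\log(1/\epsilon)$, and the error is at most $\epsilon$.
\end{proof}

\section{Proofs of Propositions \ref{prop:entropy} and \ref{prop:lower}}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Fix a depth at most $L$, and pad all hidden layers to width $N$ with zero weights. Let $H=(NB)^{C}$ with $C=C(d,\sigma)$ large. By induction, the values in layer $l$ are bounded by $H^l$. Changing every parameter by at most $\eta$, within $[-B,B]$, changes these values by at most $H^{2l}\eta$. There are $O(LN^2)$ parameters, and hence at most $(HL)^S$ supports of size at most $S$. On each support use a grid of mesh $\eta=\delta H^{-2L-2}$. The resulting cover has at most $L(HL)^S(3B/\eta)^S$ elements.
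\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We may assume $S=O(LN^2)$, since a larger $S$ does not enlarge the class. Suppose that the approximation error is less than $\epsilon=c(LS\log(NB))^{-\alpha/d}$, with $c$ small. By \citep{kt}, $\log\cN(4\epsilon,\cH^{\alpha,R})\ge c_1\epsilon^{-d/\alpha}$ for small $\epsilon$. Proposition \ref{prop:entropy} then gives
\[
c_1\epsilon^{-d/\alpha}\le CS\big(L\log(NB)+\log(1/\epsilon)\big).
\]
Here $\log(1/\epsilon)\le\log(1/c)+O(L\log(NB))$. Thus $c^{-d/\alpha}=O(1+\log(1/c))$, which is false for small $c$.
\end{proof}

\section{Proofs of Theorems \ref{thm:reg} and \ref{thm:cla}}

In both theorems $\log n=O(\log N_n)$. So Proposition \ref{prop:entropy} gives
\begin{equation}\label{eq:ent}
\log\cN(1/n,\cF_n)=O(L_n^2N_n^2\log N_n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We use \citep[Lemma 4]{sh}. If $f_0$ and all members of $\cF_n$ are bounded by a fixed constant, then a least squares estimator satisfies
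\[
\E\big(\hat f_n(\mathbf X)-f_0(\mathbf X)\big)^2\le C\Big(\inf_{g\in\cF_n}\|g-f_0\|_\infty^2+\frac{1+\log\cN(1/n,\cF_n)}n\Big).
\]
The approximant of Theorem \ref{thm:main} is bounded by $R+1$, so it lies in $\cF_n$. By that theorem and (\ref{eq:ent}), both terms are $O(n^{-2\alpha/(2\alpha+d)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cla}]
We use a result of \citep{kok}, in the form of \citep[Lemma D.1]{ok}. Assume the noise condition. Let the classes $\cF_n$ be uniformly bounded, contain a function of excess hinge risk $O(\delta_n)$, and satisfy $\log\cN(\delta_n,\cF_n)=O(n\delta_n^{(q+2)/(q+1)})$. Then an empirical hinge risk minimizer has expected excess misclassification risk $O(\delta_n)$.

Put $\xi=n^{-\alpha/(\alpha(q+2)+d)}$ and $\delta_n=\xi^{q+1}$. The entropy condition follows from (\ref{eq:ent}). Theorem \ref{thm:main} gives a network $g$ with $\|g-\eta_0\|_\infty=O(\xi)$. Let $\bar g$ be $(g-1/2)/\xi$ clipped to $[-1,1]$. It agrees with the Bayes classifier $f^*$ wherever $|\eta_0-1/2|\ge C\xi$. Its excess hinge risk is therefore
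\[
\E\big[|\bar g(\mathbf X)-f^*(\mathbf X)|\,|2\eta_0(\mathbf X)-1|\big]=O(\xi^{q+1}).
\]
Since $1/\xi=N_n^{O(1)}$, Lemma \ref{lem:sim} simulates the rescaling and clipping with error $\delta_n$, bounded depth and width $O(N_n^{1/8})$. The resulting network lies in $\cF_n$. The hinge loss is $1$-Lipschitz, so its excess hinge risk is also $O(\delta_n)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{bmm} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
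\bibitem{gr} I. G\"uhring and M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks} 134, 2021.
\bibitem{kl} P. Kidger and T. Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem{kok} Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. \emph{Neural Networks} 138, 2021.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{kong} I. Kong, J. Chen, S. Langer and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.
\bibitem{leshno} M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
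\bibitem{li} B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
\bibitem{liu} Y. Liu, Z. Wang, L. Wu and S. Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691, 2026.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{ok} I. Ohn and Y. Kim. Smooth function approximation by deep neural networks with general activation functions. arXiv:1906.06903, 2019.
\bibitem{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
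\bibitem{shannon} C. E. Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37, 1949.
\bibitem{shen} Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
\bibitem{siegel} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{sx} J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. \emph{Neural Networks} 128, 2020.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{vn} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton University Press, 1956.
\bibitem{yar17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
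\bibitem{yar18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{zlz} S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\end{document}
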